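\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\be}{\bm e}
\newcommand{\bn}{\bm n}
\newcommand{\br}{\bm r}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bA}{\bm A}
\newcommand{\bD}{\bm D}
\newcommand{\bS}{\bm S}
\newcommand{\bV}{\bm V}
\newcommand{\bxi}{\bm\xi}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\dd}{\,\mathrm d}

\title{A short proof of the error estimate of physics-informed neural
networks for two-phase flow problems with moving interfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

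\begin{document}
\maketitle

\begin{abstract}
In this paper, a short proof is given for the error estimate of Zhai,
Sun, Xie, Zhu and Zhang on physics-informed neural networks (PINNs) for
two-phase flows with moving interfaces. The convection error is moved
into the stress as a symmetric tensor. Convection and interface motion
then form a single term of the energy identity, which is controlled by
the strain rate through the divergence theorem. Prescribed and
solution-driven interfaces are thus treated at once, without Korn's
inequality, the universal approximation theorem, or a $W^{1,\infty}$
bound on the network. As in the original proof, the constant depends on
a norm of the trained network. An example shows that such a dependence,
which the original statement omits, is necessary.

\medskip\noindent\textit{Keywords:} physics-informed neural networks,
two-phase flow, moving interface, Navier--Stokes equations, energy error
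estimates.
\end{abstract}

\section{Introduction}
Drops, bubbles and layered flows are commonly modeled by two
incompressible Navier--Stokes systems coupled across a moving sharp
interface. Physics-informed neural networks (PINNs) approximate such
flows without a mesh: each phase has its own network, which is trained
on sampled residuals of the equations and of the interface, boundary and
initial conditions. An error analysis has to turn these residuals into a
bound on the velocity error, and it meets two difficulties. First,
viscosity dissipates only the symmetric part of the velocity gradient,
whereas convection involves the whole gradient. Second, the moving
interface contributes a flux of kinetic energy that no residual
measures.

The usual strategy, due to Mishra and Molinaro \cite{MM}, combines a
stability estimate with a quadrature estimate. Error bounds for the
one-phase Navier--Stokes equations are proved in \cite{BTU,DJM}, and two
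phases with a stationary interface are studied in \cite{ZHS}. The
estimate for moving interfaces is due to Zhai, Sun, Xie, Zhu and Zhang
\cite[Theorem 4.1]{ZSXZZ}, whose proof is the only one known to us. It
splits the energy balance into eight terms. The two convection terms are
bounded by Korn's inequality and by a $W^{1,\infty}$ bound on the
network. The interface flux is then estimated by one argument for
prescribed motion and by another for solution-driven motion, and each of
them needs Korn's inequality again.

In this paper, we keep the energy method, and the use of Reynolds'
transport formula, from \cite{ZSXZZ}, but we arrange that the full
gradient of the error never has to be absorbed by the dissipation. This
has the following advantages: (1) the energy balance has two terms, one
quadratic in the error and one linear in the residuals; (2) both kinds
of interface motion are covered by the same line; (3) Korn's inequality
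and the universal approximation theorem are not used; and (4) the
$W^{1,\infty}$ hypothesis is dropped. One correction to the statement in
\cite{ZSXZZ} is needed. Its constant is said to depend on norms of the
exact solution, but its proof also puts norms of the trained network
into that constant. We make this dependence explicit, and show in
Remark~\ref{rmk:constant} that the estimate is false without it.

The two devices behind the simplification are classical. Convection is
integrated by parts and controlled through the $L^2(L^\infty)$ norm of
the velocity, as in weak--strong uniqueness proofs (cf.\
\cite{Serrin}). Boundary values are controlled by the strain rate along
several transversal directions, as in the trace theorem for functions of
bounded deformation \cite{TS,Bab}. We combine the latter idea with the
divergence-theorem proof of the scalar trace inequality
\cite[Section 1.5.1]{Gris}, \cite{Mon}, and prove the resulting
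inequality in full.

Sections~\ref{sec:model} and~\ref{sec:method} recall the model and the
method. The estimate is stated and proved in Section~\ref{sec:error},
and Section~\ref{sec:conclusion} concludes.

We abbreviate $L^2(0,T;H^l(\Omega_i(t)))$ to $L^2(H^l)$, with squared
norm $\int_0^T\|\cdot\|^2_{H^l(\Omega_i(t))}\dd t$, and similarly for
other exponents and for vector fields. A function lies in $H^1(H^l)$ if
it and its time derivative lie in $L^2(H^l)$. The coordinate vectors of
$\mathbb R^d$ are $\bm\iota_1,\dots,\bm\iota_d$.

\section{Model description}\label{sec:model}
Let $\Omega\subset\mathbb R^d$ ($d=2,3$) be a bounded domain, divided at
each time $t\in[0,T]$ into subdomains $\Omega_1(t)$ and $\Omega_2(t)$ by
an interface $\Gamma(t)$, which may meet $\partial\Omega$. Denote by
$\bn_i$ the outward unit normal of $\Omega_i(t)$ and by $\bw_i$ the
velocity of its boundary. We have $\bw_i=\bm0$ on the external part
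$\partial\Omega_i(t)\setminus\Gamma(t)$, and there are two possibilities
on $\Gamma(t)$.

\smallskip\noindent\textbf{Case 1: Prescribed motion.}
Here $\bw_1=\bw_2=\bw$ is a given bounded field.

\smallskip\noindent\textbf{Case 2: Solution-driven motion.}
Here $\bw_i$ is the trace of the velocity of phase $i$, or of its
network approximation.

\smallskip
With constant densities $\rho_i>0$ and viscosities $\mu_i>0$, put
\[
\bD(\bv)=\tfrac12\big(\nabla\bv+(\nabla\bv)^T\big),\qquad
\bm\sigma_i(\bv,p)=-p\bm I+2\mu_i\bD(\bv).
\]
The velocities $\bv_i$ and pressures $p_i$, $i=1,2$, solve the two-phase
flow problem if all of the following residuals vanish:
\begin{equation}\label{model}
\begin{aligned}
\cL_i&=\big(\rho_i(\partial_t\bv_i+(\bv_i\cdot\nabla)\bv_i)
 -\nabla\cdot\bm\sigma_i(\bv_i,p_i)-\bm f_i,\ \ \nabla\cdot\bv_i\big)
 &&\text{in }\Omega_i(t),\\
\cL_\Gamma&=\big(\bv_1-\bv_2-\bm g_1,\ \
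 \bm\sigma_1(\bv_1,p_1)\bn_1+\bm\sigma_2(\bv_2,p_2)\bn_2-\bm g_2\big)
 &&\text{on }\Gamma(t),\\
\cB_i&=\bv_i-\bv_i^b&&\text{on }\partial\Omega_i(t)\setminus\Gamma(t),\\
\cI_i&=\bv_i(\cdot,0)-\bv_i^0&&\text{in }\Omega_i(0).
\end{aligned}
\end{equation}
The forces $\bm f_i$, the jumps $\bm g_1,\bm g_2$, and the boundary and
initial values $\bv_i^b,\bv_i^0$ are given.

\section{PINNs/meshfree method}\label{sec:method}
\subsection{The least-squares formulation}
In phase $i$, the pair $(\bv_i,p_i)$ is approximated by the output
$(\bV_i,P_i)$ of a fully connected network with input $(\bm x,t)$. From
now on, $\cL_i,\cL_\Gamma,\cB_i,\cI_i$ denote the residuals
\eqref{model} of the networks. The least-squares terms are
\begin{align*}
\cR_{\cL_i}&=\int_0^T\!\!\int_{\Omega_i(t)}|\cL_i|^2\dd\bm x\dd t,&
\cR_{\Gamma}&=\int_0^T\!\!\int_{\Gamma(t)}|\cL_\Gamma|^2\dd s\dd t,\\
\cR_{\cB_i}&=\int_0^T\!\!\int_{\partial\Omega_i(t)\setminus\Gamma(t)}
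 |\cB_i|^2\dd s\dd t,&
\cR_{\cI_i}&=\int_{\Omega_i(0)}\rho_i|\cI_i|^2\dd\bm x.
\end{align*}
We index them by $J=\{\cL_1,\cL_2,\cB_1,\cB_2,\Gamma\}$ and
$J_0=\{\cI_1,\cI_2\}$.

\subsection{Discrete formulation}
For $j\in J\cup J_0$, let $\cF_j$ be the mean of the integrand of
$\cR_j$ over $M_j$ sampling points in its domain of integration. Given
weights $\omega_j>0$, the method of \cite{ZSXZZ} chooses the network
parameters $\bm\Theta$ by solving
\begin{equation}\label{method}
\min_{\bm\Theta}\sum_{j\in J\cup J_0}\omega_j\cF_j(\bm\Theta).
\end{equation}
Below, $\cR_j$ and $\cF_j$ are evaluated at the trained parameters.

\section{Error analysis}\label{sec:error}
We work under two assumptions. The first spells out the regularity of
the moving domains, which is left tacit in \cite{ZSXZZ} when the
transport, trace and Korn theorems are applied uniformly in time. The
second is the quadrature assumption of that paper.

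\begin{assumption}\label{ass:domain}
The domains $\Omega_i(t)$ are Lipschitz, with chart size and Lipschitz
constant $L$ independent of $t$. The set
$Q_i=\{(\bm x,t):0<t<T,\ \bm x\in\Omega_i(t)\}$ is a Lipschitz domain
whose lateral normal is parallel to $(\bn_i,-\bw_i\cdot\bn_i)$.
\end{assumption}

We use three standard consequences, all with constants independent of
$t$.
\begin{itemize}
\item[(a)] The trace map $H^1(\Omega_i(t))\to L^2(\partial\Omega_i(t))$
and the embedding $H^2(\Omega_i(t))\subset C(\overline{\Omega_i(t)})$
are bounded.
\item[(b)] For $\varphi\in W^{1,1}(Q_i)$, the integral
$\int_{\Omega_i(t)}\varphi$ is absolutely continuous in $t$, with
derivative $\int_{\Omega_i(t)}\partial_t\varphi
+\int_{\partial\Omega_i(t)}\varphi\,\bw_i\cdot\bn_i$. This is Reynolds'
formula, that is, the divergence theorem in $Q_i$.
\item[(c)] For each $i$ and $t$ there is a field $\bm m$, bounded in
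$C^1(\mathbb R^d)$, with $\bm m\cdot\bn_i\ge2$ a.e.\ on
$\partial\Omega_i(t)$. Indeed, the outward vertical unit vector $\bm\nu$
of a chart satisfies $\bm\nu\cdot\bn_i\ge(1+L^2)^{-1/2}$, so it suffices
to glue these vectors by a partition of unity and rescale.
\end{itemize}

\begin{assumption}\label{ass:quad}
For each $j\in J\cup J_0$ there are $c_j\ge0$, which may depend on the
integrand, and $\alpha_j>0$ such that
$|\cR_j-\kappa_j\cF_j|\le c_jM_j^{-\alpha_j}$. Here $\kappa_j$ is the
measure of the sampled set, or $\kappa_j=1$ in the normalization of
\cite{ZSXZZ}.
\end{assumption}

Put $C^j_{quad}=c_j^{1/2}$ for $j\in J$ and $C^j_{quad}=c_j$ for
$j\in J_0$. This gives the inequalities through which these constants
enter in \cite{ZSXZZ}:
\begin{equation}\label{quad}
\cR_j^{1/2}\le(\kappa_j\cF_j)^{1/2}+C^j_{quad}M_j^{-\alpha_j/2}
\ \ (j\in J),\qquad
\cR_j\le\kappa_j\cF_j+C^j_{quad}M_j^{-\alpha_j}\ \ (j\in J_0).
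\end{equation}

\begin{theorem}\label{thm:main}
Let $(\bv_i,p_i)\in H^1(H^2)\times L^\infty(H^1)$, $i=1,2$, solve the
two-phase flow problem. Let $(\bV_i,P_i)$ be PINNs approximations in the
same spaces, with $\|\bV_i\|_{L^2(H^2)}+\|P_i\|_{L^2(H^1)}\le K$. Under
Assumptions~\ref{ass:domain} and~\ref{ass:quad}, in both cases of
interface motion,
\begin{equation}\label{main}
\sum_{i=1}^2\|\bv_i-\bV_i\|^2_{L^2(L^2)}
\le C\bigg[\sum_{j\in J}\Big(\cF_j^{1/2}
 +C^j_{quad}M_j^{-\alpha_j/2}\Big)
 +\sum_{j\in J_0}\Big(\cF_j+C^j_{quad}M_j^{-\alpha_j}\Big)\bigg].
\end{equation}
The constant $C$ depends only on $\|\bv_i\|_{L^2(H^2)}$,
$\|p_i\|_{L^2(H^1)}$, $K$, $\rho_i$, $\mu_i$, $d$, $T$, the domains
$\Omega_i(t)$ and, in Case~1, $\|\bw\|_{L^\infty}$.
\end{theorem}

\begin{proof}
Write $\|\cdot\|$ for the norm of $L^2(\Omega_i(t))$, and $c$ for
constants that depend only on $\rho_i$, $\mu_i$, $d$ and the domains.

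\smallskip\noindent\textbf{Step 1: Boundary values.} We claim that
\begin{equation}\label{trace}
\int_{\partial\Omega_i(t)}|\bu|^2
\le c\,\|\bu\|\big(\|\bu\|+\|\bD(\bu)\|\big)
\qquad\text{for all }\bu\in H^1(\Omega_i(t))^d.
\end{equation}
By density we may take $\bu$ smooth. Let $\bxi$ run through the $2d$
fields $\bm m\pm\bm\iota_l$, with $\bm m$ from (c). Then
$\bxi\cdot\bn_i\ge1$ and
$\sum_{\bxi}(\bu\cdot\bxi)^2=2d(\bu\cdot\bm m)^2+2|\bu|^2\ge|\bu|^2$.
Since $\bxi\cdot(\bxi\cdot\nabla)\bu=\bxi\cdot\bD(\bu)\bxi$, the
divergence theorem gives
\begin{align*}
\int_{\partial\Omega_i(t)}|\bu|^2
&\le\sum_{\bxi}\int_{\partial\Omega_i(t)}(\bu\cdot\bxi)^2\,\bxi\cdot\bn_i\\
&=\sum_{\bxi}\int_{\Omega_i(t)}(\bu\cdot\bxi)
 \Big[2\,\bxi\cdot\bD(\bu)\bxi+2\,\bu\cdot(\bxi\cdot\nabla)\bxi
 +(\bu\cdot\bxi)\,\nabla\cdot\bxi\Big],
\end{align*}
and \eqref{trace} follows from the Cauchy--Schwarz inequality.

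\smallskip\noindent\textbf{Step 2: The energy identity.} Put
$\be_i=\bV_i-\bv_i$, $q_i=P_i-p_i$ and $\bS_i=\bm\sigma_i(\be_i,q_i)$,
and let $\br_i$ be the momentum residual of the network. As the exact
solution has zero residuals,
\begin{equation}\label{res}
\cL_i=(\br_i,\nabla\cdot\be_i),\quad
\cL_\Gamma=(\be_1-\be_2,\ \bS_1\bn_1+\bS_2\bn_2),\quad
\cB_i=\be_i,\quad \cI_i=\be_i(\cdot,0).
\end{equation}
Introduce the \emph{symmetric} tensor
\[
\bA_i=\bV_i\otimes\bV_i-\bv_i\otimes\bv_i
     =\be_i\otimes\bV_i+\bv_i\otimes\be_i .
\]
Using $(\bu\cdot\nabla)\bu=\nabla\cdot(\bu\otimes\bu)-(\nabla\cdot\bu)\bu$
and $\nabla\cdot\bV_i=\nabla\cdot\be_i=\operatorname{tr}\bD(\be_i)$, we
can write the difference of the two momentum equations as
\[
\rho_i\partial_t\be_i=\nabla\cdot(\bS_i-\rho_i\bA_i)
 +\rho_i\big(\operatorname{tr}\bD(\be_i)\big)\bV_i+\br_i .
\]
Multiply by $\be_i$, integrate by parts in $\Omega_i(t)$, and apply (b)
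to $|\be_i|^2$. This is allowed because $\be_i\in H^1(Q_i)$ and
$\bS_i,\bA_i\in H^1(\Omega_i(t))$ for a.e.\ $t$. By symmetry,
$\bA_i:\nabla\be_i=\bA_i:\bD(\be_i)$ and
$\bS_i:\nabla\be_i=2\mu_i|\bD(\be_i)|^2-q_i\nabla\cdot\be_i$. Hence, for
a.e.\ $t$,
\begin{equation}\label{energy}
\frac{\rho_i}{2}\frac{\mathrm d}{\mathrm dt}\|\be_i\|^2
+2\mu_i\|\bD(\be_i)\|^2=G_i+W_i,
\end{equation}
where
\begin{align*}
G_i&=\rho_i\int_{\Omega_i(t)}
 \big(\bA_i+(\bV_i\cdot\be_i)\bm I\big):\bD(\be_i)
 +\rho_i\int_{\partial\Omega_i(t)}
 \big(\tfrac12|\be_i|^2\bw_i-\bA_i\be_i\big)\cdot\bn_i,\\
W_i&=\int_{\Omega_i(t)}\big(\br_i\cdot\be_i+q_i\nabla\cdot\be_i\big)
 +\int_{\partial\Omega_i(t)}\be_i\cdot\bS_i\bn_i .
\end{align*}

\smallskip\noindent\textbf{Step 3: The two terms.} With suprema taken in
space at time $t$, set
\[
k(t)=\sum_{i=1}^2\big(\|\bv_i\|_\infty+\|\bV_i\|_\infty
 +\|\bw_i\|_\infty\big),\qquad
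N(t)=\sum_{i=1}^2\big(\|\be_i\|_{H^2(\Omega_i(t))}
 +\|q_i\|_{H^1(\Omega_i(t))}\big).
\]
By (a), $\|k\|_{L^2(0,T)}+\|N\|_{L^2(0,T)}\le C$ for either kind of
motion. Since $|\bA_i|\le k|\be_i|$, inequality \eqref{trace} and
Young's inequality give
\begin{equation}\label{G}
G_i\le c\,k\,\|\be_i\|\big(\|\be_i\|+\|\bD(\be_i)\|\big)
\le2\mu_i\|\bD(\be_i)\|^2+c\,(1+k^2)\|\be_i\|^2 .
\end{equation}
On $\Gamma(t)$ we have
\[
\be_1\cdot\bS_1\bn_1+\be_2\cdot\bS_2\bn_2
=(\be_1-\be_2)\cdot\bS_1\bn_1+\be_2\cdot(\bS_1\bn_1+\bS_2\bn_2).
\]
By \eqref{res}, every term of $W_1+W_2$ therefore pairs a residual with
one of $\be_i$, $q_i$, $\bS_i\bn_i$. By (a), the $L^2$ norm of this
second factor over the set in question is at most $cN$. Thus
\begin{equation}\label{W}
W_1+W_2\le cNR,\qquad
R(t)=\sum_{i=1}^2\big(\|\cL_i\|
 +\|\cB_i\|_{L^2(\partial\Omega_i(t)\setminus\Gamma(t))}\big)
 +\|\cL_\Gamma\|_{L^2(\Gamma(t))}.
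\end{equation}

By \eqref{energy}--\eqref{W}, the energy $E=\sum_i\rho_i\|\be_i\|^2$
satisfies $E'\le c(1+k^2)E+cNR$. Gr\"onwall's inequality yields
\[
\sup_{[0,T]}E
\le e^{c\int_0^T(1+k^2)\dd t}
 \Big(E(0)+c\|N\|_{L^2(0,T)}\|R\|_{L^2(0,T)}\Big)
\le C\Big(\sum_{j\in J_0}\cR_j+\sum_{j\in J}\cR_j^{1/2}\Big).
\]
The left side of \eqref{main} is at most $cT\sup E$, so \eqref{quad}
finishes the proof.
\end{proof}

The proof bounds the error at every time. It does not use the minimality
in \eqref{method}, so it also applies when training is stopped early. As
in \cite{ZSXZZ}, the solution and the networks are compared on the same
domains $\Omega_i(t)$; neither result estimates the distance between the
true interface and a numerically tracked one.

\begin{remark}[The dependence on $K$]\label{rmk:constant}
No norm of the network is listed among the arguments of $C$ in
\cite[Theorem 4.1]{ZSXZZ}. Its proof, however, absorbs
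$\|\nabla\bV_i\|_{L^\infty}$ into $C$ when estimating the term called
$G_3$ there, and norms of $q_i$ and $\bS_i\bn_i$ when estimating $G_4$,
$G_5$ and $G_7$. In effect, it takes the norms of the network to be
controlled by those of the solution. Whenever they are, $K$ can be
eliminated, and Theorem~\ref{thm:main} gives the statement as printed.
The universal approximation theorem, which is invoked at that point,
does not provide such control, since it says nothing about the trained
network.

Without any such control, \eqref{main} fails even for global minimizers
of \eqref{method} with a fixed architecture and training set. The
following example is an instance of the overfitting of PINNs studied in
\cite{DBB}. Take zero data, the zero solution, and an interface at rest.
Let $t_1=0,t_2,\dots,t_n$ be the times of the sampling points. The
functions $\tanh(t+l)$, $1\le l\le2n+1$, have different complex poles,
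so they are linearly independent on $[0,T]$. Hence some linear
combination $a\not\equiv0$ satisfies the $2n$ conditions $a=a'=0$ at
$t_1,\dots,t_n$. For $\lambda>0$, consider the networks with one hidden
layer
\[
\bV_1=\bV_2=\lambda a(t)\bm\iota_1,\qquad P_1=P_2=0 .
\]
Their only nonzero residuals are $\br_i=\lambda\rho_ia'\bm\iota_1$ and
$\cB_i=\lambda a\bm\iota_1$. These vanish at all sampling points, so
every $\cF_j$ is zero and the networks solve \eqref{method}. The
integrands of the $\cR_j$ are proportional to $\lambda^2$, so
Assumption~\ref{ass:quad} holds with $c_j$ proportional to $\lambda^2$
for $j\in J$, and with $c_j=0$ for $j\in J_0$. The bracket in
\eqref{main} is then $O(\lambda)$, while the left side equals
$\lambda^2|\Omega|\int_0^Ta^2\dd t$. Letting $\lambda\to\infty$ shows
that $C$ cannot be independent of the network.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
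In this work, the PINNs error estimate of \cite{ZSXZZ} is derived from
one energy identity with two terms. Once convection is written as a
symmetric stress, the elementary inequality \eqref{trace} absorbs it
together with the flux through the moving interface, whatever drives
that motion. The trained network enters the constant $C$ only through
its $L^2(H^2)\times L^2(H^1)$ norm. Including the error of interface
tracking in the solution-driven case is a natural next problem.

\begin{thebibliography}{99}
\bibitem{Bab} J.-F. Babadjian. Traces of functions of bounded
deformation. arXiv:1308.5497.

\bibitem{BTU} A. Biswas, J. Tian, and S. Ulusoy. Error estimates for
deep learning methods in fluid dynamics. arXiv:2008.02844.

\bibitem{DJM} T. De Ryck, A. D. Jagtap, and S. Mishra. Error estimates
for physics informed neural networks approximating the Navier--Stokes
equations. arXiv:2203.09346.

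\bibitem{DBB} N. Doum\`eche, G. Biau, and C. Boyer. On the convergence
of PINNs. arXiv:2305.01240.

\bibitem{Gris} P. Grisvard. \emph{Elliptic Problems in Nonsmooth
Domains}. Pitman, 1985.

\bibitem{MM} S. Mishra and R. Molinaro. Estimates on the generalization
error of physics informed neural networks (PINNs) for approximating
PDEs. arXiv:2006.16144.

\bibitem{Mon} S. Monniaux. A three line proof for traces of $H^1$
functions on special Lipschitz domains. arXiv:1404.6983.

\bibitem{Serrin} J. Serrin. The initial value problem for the
Navier--Stokes equations. In \emph{Nonlinear Problems}, pages 69--98.
University of Wisconsin Press, 1963.

\bibitem{TS} R. Temam and G. Strang. Functions of bounded deformation.
\emph{Arch. Rational Mech. Anal.}, 75:7--21, 1980.

\bibitem{ZSXZZ} Q. Zhai, P. Sun, X. Xie, X. Zhu, and C.-S. Zhang.
Physics-informed neural networks for solving two-phase flow problems
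with moving interfaces. arXiv:2604.00948.

\bibitem{ZHS} X. Zhu, X. Hu, and P. Sun. A deep neural network/meshfree
method for solving dynamic two-phase interface problems.
arXiv:2207.10725.
\end{thebibliography}
\end{document}
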